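# Guided Case Acquisition Gains Little from a Subexponential Random Archive

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive adaptation by the difference heuristic covers a problem space with $n$ attributes, each with $k$ values, from $n(k-1)+1$ selected cases. It is shown that, for fixed $k$ and with high probability as $n\to\infty$, all but a vanishing fraction of this number must still be acquired when an archive of $2^{o(n)}$ uniformly random cases is supplied free of charge. This holds even if the new cases are selected with full knowledge of the archive, each adaptation may change any number of attributes, and recursion is unrestricted. Yet $O(n)$ random cases are enough to determine an additive case function. For a random archive whose size is at least $n$ and polynomial in $n$, the number of acquisitions saved is $\Theta(\log n)$ if attributes are adapted one at a time. Without this restriction, it lies between $\Omega(n/\log n)$ and $O(n\sqrt{\log\log n/\log n})$.

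## 1 Introduction

In the case-based reasoner CREST [McSherry, 1999], the difference between two cases is used to adapt a third, and estimated cases can take part in further adaptations. McSherry proves that $n(k-1)+1$ freely selected cases give full coverage, and that with two attributes any $2k-1$ cases without redundancy will do. The second result matters because libraries are often inherited from archives, while new cases are expensive. In two dimensions, each non-redundant archival case saves one acquisition.

McSherry closes by raising the questions of how acquisition might be guided, and what is gained by adapting several attributes at once. An approach to guiding acquisition is described in [McSherry, 2000].

This paper asks how many cases the best possible guide must acquire when $k$ is fixed, $n$ is large and the archive is uniformly random. The answer for every archive of size $2^{o(n)}$ is $(1-o(1))\,n(k-1)$, which is asymptotically the same as with no archive at all. With any fixed smaller fraction of $n(k-1)$, coverage is exponentially small. The condition on archive size is sharp, since an exponentially large archive does save a constant fraction. The lower bound applies to every adaptation rule that expresses the target as a signed sum of a bounded number of cases.

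Adaptation of several attributes amounts to completing an analogical proportion [Couceiro *et al.*, 2017]. Its recursive form appears as square propagation in rank-one tensor completion, where random observations are considered by Cifuentes and Li [2025]. The selection of seeds for a different propagation process, on a random graph, is studied by Feige *et al.* [2017].

Lower bounds for derivations from random premises often proceed by excluding lines that depend on an intermediate number of premises [Ben-Sasson and Wigderson, 2001]. That idea is used in the last stage of the proof below. More is needed here, because the selected cases can encode on the order of $n^2$ bits about the archive. The only earlier lower bound on acquisition known to the author is a count of dimensions, which says nothing once the archive has more than $n(k-1)$ cases.

The acquisition problem is defined in the following section, and the saving for single-attribute adaptation is determined up to a constant factor. In Section 3, adaptation of several attributes is shown to raise the saving from a small archive to at least order $n/\log n$. In Section 4, the main result (Theorem 3) is proved using the reverse Minkowski theorem of Regev and Stephens-Davidowitz [2024].

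## 2 Coverage and Case Acquisition

The problem space $P$ has $n$ attributes, each with values $0,\dots,k-1$. Throughout, $k\ge2$ is fixed and implied constants may depend on it. An event holds *with high probability* if its probability tends to 1 as $n\to\infty$.

Let $D=n(k-1)$. A case is coded as a vector in $\{0,1\}^D$ made up of $n$ blocks. In each block, the value 0 is coded by the zero vector and the other values by the $k-1$ unit vectors. Every case has Euclidean length at most $\sqrt n$, and the additive case functions are the affine functions of the code.

Cases $C_2,C_3,C_4$ form an *estimation triple* for $C_1$ if the attributes can be divided into two sets so that

- on the first set, $C_1=C_3$ and $C_2=C_4$;
- on the second set, $C_1=C_2$ and $C_3=C_4$.

Then $C_1=C_2+C_3-C_4$, so the difference heuristic $f(C_2)+f(C_3)-f(C_4)$ gives $f(C_1)$ for every additive $f$. The triple is *single-attribute* if the first set has one member, as it does in CREST. For example, with four binary attributes, $0011$, $1100$, $0000$ form an estimation triple for $1111$, but not a single-attribute one.

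**Definition 1** *The cases covered by a library $L$ are those in the smallest set that contains $L$ and contains every case for which it contains an estimation triple.*

There is no limit on the depth of recursion, or on how many cases in a triple are themselves estimated. Covered cases lie in the affine hull of $L$, so full coverage requires at least $D+1$ cases. This number is attained by the zero case and its single-attribute variations [McSherry, 1999].

**Definition 2** *A random archive $A$ of size $m$ is a list of $m$ independent, uniformly random cases. Its saving is*
$$\sigma(A)=D+1-\min\{|B|:\ B\subseteq P,\ A\cup B\text{ covers }P\}.$$
*The saving when only single-attribute triples are allowed is denoted by $\sigma_1(A)$.*

A list of cases will also be regarded as the matrix with those cases as its rows. The following lemma is a variant of an observation of Odlyzko [1988].

**Lemma 1** *Over any field, an affine subspace of codimension $j$ contains at most a fraction $e^{-j/k}$ of the cases in $P$.*

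**Proof** Put the $j$ defining equations in echelon form, so that $j_i$ of them end in block $i$ and are independent on that block. Given the earlier attributes, these equations confine block $i$ to an affine subspace of dimension $k-1-j_i$. The $k$ possible blocks are affinely independent, so at most $k-j_i$ of them qualify. The fraction of cases is therefore at most $\prod_i(1-j_i/k)\le e^{-j/k}$. ∎

By Lemma 1, each random case enlarges the affine hull of its predecessors with probability at least $1-e^{-1/k}$, until that hull is the whole space. Thus $O(n)$ random cases determine an additive case function with high probability. The limits established below arise from adaptation itself, since the archive contains all the information required.

**Theorem 1** *For a random archive of size $m$, where $n\le m\le k^n$, with high probability $\sigma_1(A)=\Theta(\log m)$.*

**Proof** For the lower bound, let $h=\lfloor\frac12\log_k m\rfloor$. Except with probability at most $\sqrt m\,e^{-\sqrt m}$, every combination of values of the first $h$ attributes occurs in $A$. Acquire the zero case and its $(n-h)(k-1)$ variations in one of the remaining attributes. Those attributes can then be changed at will in any covered case, so $\sigma_1(A)\ge h(k-1)$.

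For the upper bound, let $L$ be the list of $m+|B|$ cases in $A$ and $B$, and suppose that it covers $P$. Partition the values of each attribute into classes, initially singletons. Call two cases equivalent if their values are in the same class for every attribute. Whenever two members of $L$ are in different classes for exactly one attribute, merge those two classes. Each merge reduces the number of inequivalent members of $L$ by at least one.

When no merge is possible, consider the set of cases equivalent to members of $L$. Two cases in this set that differ in only one attribute must be equivalent. The set is therefore closed under single-attribute triples, and so equals $P$. It follows that all values of each attribute have been merged, which takes $D$ merges.

Now let $h=\lceil4k\ln m\rceil$ and $j=\lceil4k\ln(nk^k)\rceil$. It can be assumed that $h\le n$, as otherwise there is nothing to prove. There are at most $(nk^k)^h$ ways to choose $h$ attributes and partition each into two or more classes. The probability that, for some such choice, $j$ archival cases each agree in class with an earlier one on all $h$ attributes is at most
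$$(nk^k)^h\,m^{2j}\,(1-1/k)^{hj}\le(nk^k)^{-h}.$$

After $D-h(k-1)$ merges, at least $h$ attributes still have two or more classes. With high probability, therefore, $L$ has at least $m-j$ inequivalent members at that point, whatever $B$ may be. Hence $m-j\le m+|B|-D+h(k-1)$, and so $\sigma_1(A)\le h(k-1)+j+1=O(\log m)$. ∎

## 3 Adaptation of Several Attributes

A much larger saving is possible when several attributes can be adapted at once. Selected cases can make groups of $O(\log n)$ attributes behave as integer registers. One further case then splits an archival case into two small vectors, on which arithmetic is possible without overflow.

**Theorem 2** *For a random archive of size $m\ge n/\log_2n$, with high probability $\sigma(A)\ge n/(1000\log_2n)$.*

**Proof** Acquire the case in which all attributes are 0 and the case in which all are 1. Also acquire the $n(k-2)$ cases obtained from these by changing one attribute to another value of the same parity. Any attribute of a covered case can now be changed to any value of the same parity.

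It is therefore enough to cover $\{0,1\}^n$, with each archival case replaced by its parities. These are independent bits, each taking either value with probability at most $2/3$. For binary attributes, if $x,y,z$ are covered and $z+y-x$ is a case, then it is covered.

*Registers.* Let $g=\lceil10\log_2n\rceil$, $u=2^g$ and $r=2\lfloor n/(14g+2)\rfloor$. Form $r$ disjoint groups of $7g+1$ attributes. Each group is read as a binary counter $\alpha\in[0,u^4)$, a binary counter $\beta\in[0,u^3)$ and a bit $\varepsilon$. Its *total* is $\alpha+\beta+\varepsilon$.

To move one unit from $\varepsilon$ to a counter is to set the counter's lowest zero bit, and clear $\varepsilon$ and all lower bits. In each register there are $7g$ such differences. For each $0\le j<4g$, acquire a case in which every $\varepsilon$ is 1 and every counter has exactly its bits in positions below $j$ set. Each of the $7gr$ differences applies to one of these cases; acquire the result. One further case for each attribute outside the registers allows that attribute to be changed at will. This stage uses at most $n-r+4g$ cases.

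Units can now be moved in both directions between $\varepsilon$ and the counters, and this connects all states of a register that have the same total. Whether a case is covered thus depends only on its vector of totals in $\mathbb Z^r$.

*Steps.* Let $\mathcal I=[u^3,u^4-1]^r$ and $o=(u^4/2,\dots,u^4/2)$, and acquire a case with totals $o$. Call $v\in\mathbb Z^r$ a *step* if $\|v\|_\infty<u^3$ and $o+v$ is covered.

If $v$ is a step and $y\in\mathcal I$ is covered, then so are $y+v$ and $y-v$. To see this, write $v=v^+-v^-$ in positive and negative parts. Represent $o$, $o+v$ and $y$ by the states
$$(\alpha,\beta,\varepsilon)=(o-v^-,v^-,0),\qquad(o-v^-,v^+,0),\qquad(y-v^-,v^-,0).$$
Adaptation gives $(y-v^-,v^+,0)$, whose totals are $y+v$. For $y-v$, apply the opposite difference to $(y-v^+,v^+,0)$.

*Splitting the archive.* Let $y_1,\dots,y_{r/2}$ be the totals of the first $r/2$ archival cases. A total lies in $[u^3,u^4-1]$ unless the top $g$ bits of its $\alpha$ are all equal, an event of probability at most $2(2/3)^g\le2n^{-5}$. So with high probability every $y_i$ is in $\mathcal I$.

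Let $w_i$ be the vector of remainders $\alpha\bmod u^2$ in the $i$th archival case, and define, coordinatewise,
$$c_i=\lfloor(y_i-w_i-o)/u^2\rfloor,\qquad \rho_i=y_i-o-u^2c_i .$$
Both vectors have entries of absolute value at most $2u^2$. Acquire a case with totals $o+c_i$, so that $c_i$ is a step. Subtracting it $u^2$ times leads from $y_i$ to $o+\rho_i$ along a line segment in $\mathcal I$. Hence $\rho_i$ is also a step.

Consider the $r\times r$ matrix with rows $c_i$ and $\rho_i$. Condition on all archival bits except those of weights $1$ and $u^2$ in the counters $\alpha$. The matrix is then a fixed matrix plus a matrix of independent bits. Modulo a prime $p$, each row lies in a given subspace of codimension $j$ with probability at most $(2/3)^j$.

If the corank modulo $p$ exceeds $r/5$, then more than $r/5$ rows lie in the span of their predecessors, and each such span has codimension more than $r/5$. This has probability at most $2^r(2/3)^{r^2/25}$. A union bound deals with all primes up to $(2ru^2)^r=\exp(O(r\log n))$. No larger prime divides a nonzero minor, so the corank modulo such a prime is at most the corank modulo 2. With high probability the corank is therefore at most $r/5$ for every prime.

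By the Smith normal form, the quotient of $\mathbb Z^r$ by the row lattice has at most $r/5$ generators. Add at most $r/5$ unit vectors to give the row lattice full rank. Reduce the generators modulo the enlarged lattice, so that their entries are at most $2ru^2<u^3$ in absolute value. At most $2r/5$ acquisitions make all these vectors into steps. There is now a set of at most $2r$ steps that generates $\mathbb Z^r$.

*Full coverage.* Write any unit vector as an integer combination $\sum_v\mu_vv$ of these steps. As $t$ runs from 0 to 1, the point $o+\sum_v\lfloor t\mu_v\rfloor v$ moves by steps, which can be taken one at a time. It stays within $2ru^3+1$ of $o$ in every coordinate, and so stays in $\mathcal I$. Every unit vector is therefore a step, and all integer points of $\mathcal I$ are covered.

Take a case with $(\alpha,\beta,\varepsilon)=(3u^4/8,0,0)$ in every register. This case and all its single-attribute variations have totals in $\mathcal I$, so they are covered, and hence so is every case. The number of acquisitions is at most
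$$2+n(k-2)+(n-r+4g)+1+\tfrac r2+\tfrac{2r}5=D-\tfrac r{10}+4g+3 .$$
Since $r\sim n/(70\log_2n)$, the theorem follows. ∎

## 4 Limits of Guided Acquisition

It is now shown that no selection of cases can obtain a saving proportional to $D$ from a subexponential random archive. The proof allows a more generous form of adaptation. Fix $s\ge3$.

**Definition 3** *The cases $s$-covered by $L$ are those in the smallest set of cases that contains $0$ and $L$, and contains every case that is a signed sum of at most $s$ of its members.*

Every covered case is $s$-covered. The argument first treats archives that are not much larger than $D$. Their derivations, however long, are summarized by a short record (Section 4.2). If coverage is large, this record and a few linear tests (Section 4.3) give an impossibly short description of part of the archive (Section 4.4). Finally, a large archive is reduced to a small one (Section 4.5).

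### 4.1 Parameters and Lattices

Let $m\ge2$, let $\ell=\ln n$, and put
$$\eta=C\left(\sqrt{\frac{\ln\ell}{\ell}}+\Big(\frac{\ln m}{n}\Big)^{1/4}\right),\tag{1}$$
where $C\ge1$ is a sufficiently large constant depending on $k$ and $s$. Implied constants in this section may depend on $k$ and $s$, but not on $C$. In the lemmas it is assumed that $\eta\le1$ and $n$ is large. Note that $\eta\ge\ell^{-1/2}$. Define
$$
\begin{aligned}
&d=\lfloor\eta D/3\rfloor, && b=D-3d,\\
&S=\lceil4k^2n/d\rceil=O(1/\eta), && R=(S+1)\sqrt n,\\
&J=\lceil160k^2nD(\ln k)/d\rceil=O(n/\eta), && N_0=s^2SJ=O(n/\eta^2),\\
&\tau=10(\log_2(D+N_0)+2)=\Theta(\ell), && \delta=\ell^3/\sqrt n,\\
&K=2\exp(\pi s^2\tau^2/\delta^2)=\exp(O(n/\ell^4)), && M=\ell^{10}.
\end{aligned}
$$

A lattice is always considered within its own span, and the zero lattice has determinant 1. The quotient of a lattice by a primitive sublattice is identified with its projection orthogonal to that sublattice, so that determinants multiply. For a rational subspace $W\subseteq\mathbb R^D$, write $\det W$ for $\det(W\cap\mathbb Z^D)$. This is at least 1.

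Call a lattice *$\alpha$-sparse* if every sublattice of rank $j$ has determinant at least $\alpha^j$. For a lattice or lattice coset $\Lambda$, let
$$\theta(\Lambda,u)=\sum_{y\in\Lambda}e^{-\pi u^2\|y\|^2}.$$
The reverse Minkowski theorem [Regev and Stephens-Davidowitz, 2024] gives $\theta(\Lambda,10(\log_2r+2))\le3/2$ for every 1-sparse lattice of rank $r$. For an $\alpha$-sparse lattice of rank $r\le D+N_0$, therefore,
$$\theta(\Lambda,\tau/\alpha)\le3/2.\tag{2}$$

Four standard consequences of Poisson summation will also be used [Banaszczyk, 1993]. For a lattice $\Lambda$ of rank $r$, a vector $y$ in its span, and $c\ge1$,
$$\theta(\Lambda+y,u)\le\theta(\Lambda,u),\qquad\theta(\Lambda,u/c)\le c^r\,\theta(\Lambda,u).\tag{3}$$
If $\gamma$ is drawn from the dual lattice $\Lambda^*$ with probability proportional to $e^{-\pi\|\gamma\|^2/\omega^2}$, then
$$\mathbb E\,e^{2\pi i\langle\gamma,y\rangle}=\frac{\theta(\Lambda+y,\omega)}{\theta(\Lambda,\omega)},\qquad\mathbb E\,\langle\gamma,y\rangle^2\le\frac{\omega^2\|y\|^2}{2\pi}.\tag{4}$$

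For a lattice as in (2), comparison with the terms of $\theta$ gives
$$\#\{y\in\Lambda:\|y\|\le\rho\}\le2\exp(\pi\tau^2\rho^2/\alpha^2),\tag{5}$$
and, for $u\ge1$,
$$\#\Big\{(y_1,\dots,y_t)\in\Lambda^t:\sum_i\|y_i\|^2\le tD\alpha^2u^2\Big\}\le\big(2e^{\pi D}(\tau u)^r\big)^t.\tag{6}$$
Indeed, each tuple in (6) contributes at least $e^{-\pi tD}$ to $\theta(\Lambda,1/(\alpha u))^t$, which is bounded using (2) and (3).

### 4.2 Recording the Derivations

Let $X$ be a list of $N\le D+N_0$ cases.

**Definition 4** *The set $\langle X\rangle$ is the smallest subset of $\mathbb Z^D$ that contains $0$ and the rows of $X$, and contains every signed sum of at most $s$ of its members that has length at most $R$. The list $X$ is thin if $\langle X\rangle$ lies in at most $K$ translates of a subspace of codimension at least $d$.*

The following procedure maintains a rational subspace $U\subseteq\mathbb R^N$ and a Euclidean norm $|\cdot|$ on $\mathbb R^N/U$. Initially $U=0$ and the norm is the standard one. Let $\Lambda$ be the image of $\mathbb Z^N$ in $\mathbb R^N/U$. For a sublattice $F$, let
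$$\Delta(F)=\det F/\delta^{\operatorname{rank}F},$$
with the determinant taken in the current norm. For $\lambda\in\mathbb R^N/U$, let $h(\lambda)$ be the component of $\lambda X$ orthogonal to $UX$. Each round has three steps.

**Step 1.** Select $\lambda\in\Lambda$ with $1<|\lambda|\le s$ and $\|h(\lambda)\|\le R$. If there is none, stop.

**Step 2.** Change the norm by halving lengths along $\lambda$, leaving its orthogonal complement unchanged.

**Step 3.** If some sublattice has $\Delta<1$, *remove* a sublattice $F$ that minimizes $\Delta$. That is, replace $U$ by the preimage of the span of $F$, and pass to the quotient norm.

The minimum in Step 3 exists because only finitely many sublattices have determinant below a given bound. Any minimizer is primitive, and ties are broken by a rule that does not depend on $X$. The sequence of vectors selected in Step 1 will be called the *record*. For given $N$, the record determines $U$, the norm and the removed lattices without reference to $X$.

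Step 2 is modelled on the rescaling in the ellipsoid method, and Step 3 on the canonical filtration of a lattice [Grayson, 1984]. The *energy* of a subspace or sublattice of $\mathbb R^N/U$ is $\sum_j\|h(f_j)\|^2$, where the $f_j$ form an orthonormal basis of its span. Quantities attached to a removed lattice refer to the moment of its removal.

**Lemma 2** *For every $X$, the procedure has the following properties.*

*(a) It stops, and for given $N$ there are at most $\exp(O(n^2/\ell^2))$ possible records or initial parts of records.*

*(b) When it stops, $\langle X\rangle$ lies in at most $K$ translates of $UX$.*

*(c) The dual of each removed lattice is $(1/\delta)$-sparse.*

*(d) The energies of the removed lattices sum to at most $MD/\delta^2$.*

*(e) At all times $\det(UX)\le M^{D/2}$.*

**Proof** At the start of every round, $\Lambda$ is $\delta$-sparse. This is true initially since $\delta<1$. It is restored by Step 3, since $\Delta(F'/F)=\Delta(F')/\Delta(F)\ge1$ for every sublattice $F'\supseteq F$.

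(a) Step 2 halves $\Delta(\Lambda)$, and multiplies each $\Delta(F)$ by at least $1/2$. A removed lattice therefore has $\Delta\ge1/2$, and its removal at most doubles $\Delta(\Lambda)$. There are at most $N$ removals. As $\Delta(\Lambda)$ starts at $\delta^{-N}$ and is at least 1 after each round, the number of rounds is at most
$$T=N(\log_2(1/\delta)+1)=O(n\ell^2).$$
By (5), $\Lambda$ has at most $K$ vectors of norm at most $s$ at the start of any round. There are thus at most $(K+1)^T=\exp(O(n^2/\ell^2))$ records and initial parts.

(b) Every member of $\langle X\rangle$ has the form $\lambda X$ for some $\lambda\in\mathbb Z^N$ whose image has final norm at most 1. This holds for $0$ and the rows of $X$, since norms never increase. Now consider a signed sum of at most $s$ such members that has length at most $R$. It has the form $\lambda X$ with $|\lambda|\le s$ and $\|h(\lambda)\|\le R$. Since the procedure has stopped, $|\lambda|\le1$. The claim follows by induction, and there are at most $K$ possible images.

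(c) If $F$ is removed and $F_0$ is a primitive sublattice of $F$, then minimality gives
$$\det(F/F_0)\le\delta^{\operatorname{rank}(F/F_0)}.\tag{7}$$
The primitive sublattices of $F^*$ are the duals of these quotients.

(d) The energy of the whole space is initially at most $NR^2$. Step 2 increases it by $3\|h(\lambda)\|^2/|\lambda|^2\le3R^2$. Before a removal, it is the energy of $F$ plus the energy of the orthogonal complement of $F$. Afterwards it is at most the latter, since enlarging $UX$ cannot increase $\|h(\lambda)\|$. The removed energies therefore sum to at most
$$R^2(N+3T)=O(n^2\ell^3)\le MD/\delta^2 .$$

(e) Suppose that the removal of $F$ changes $UX$ from $W$ to $W'$. Then $h(F)$ is a sublattice of full rank in the projection of $W'\cap\mathbb Z^D$ orthogonal to $W$. Hence $\det W'/\det W\le\det h(F)$. Applying (7) with $F_0$ the kernel of $h$ on $F$ gives
$$\det h(F)\le\prod_j(\delta\xi_j),$$
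where the $\xi_j$ are the nonzero singular values of $h$ on the span of $F$. The sum of their squares is the energy of $F$.

Over all removals so far, there are $g=\dim UX\le D$ such singular values. If $g=0$ there is nothing to prove. Otherwise, by (d) and the inequality of arithmetic and geometric means,
$$\det(UX)\le(MD/g)^{g/2}\le M^{D/2},$$
the last inequality holding because $M\ge e$. ∎

### 4.3 Linear Tests

A subspace of small determinant is orthogonal to many integer vectors with small entries. Such a vector is cheap to describe, yet its inner product with a random case can carry on the order of $\log n$ bits. The same disparity underlies the coin-weighing bounds of Erdős and Rényi [1963].

Let $\nu$ be the power of two in $[n^{1/4},2n^{1/4})$, and put
$$\phi=M^{D/(2d)},\qquad\omega=2\tau\phi,\qquad t=\lfloor d/(2k\ln\nu)\rfloor.$$
Then $\ln\omega=O((\ln\ell)/\eta)=o(\ell)$ and $t\ge d/(k\ell)$.

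**Lemma 3** *Let $W\subseteq\mathbb R^D$ be a rational subspace with $\dim W\le D-2d$ and $\det W\le M^{D/2}$. Let $y_1,\dots,y_r\in\mathbb R^D$ satisfy $\sum_j\|y_j\|^2\le MD/\delta^2$. Then there are $\gamma_1,\dots,\gamma_t\in\mathbb Z^D$, all orthogonal to $W$, such that:*

*(i) $\sum_i\|\gamma_i\|^2\le tD\omega^2$;*

*(ii) $\sum_{i,j}\langle\gamma_i,y_j\rangle^2\le tD\omega^2M/\delta^2$;*

*(iii) for a uniformly random case $x$, no value of $(\langle\gamma_1,x\rangle,\dots,\langle\gamma_t,x\rangle)$ has probability more than $n^{-t/10}$.*

**Proof** Choose a rational subspace $W'\supseteq W$ that minimizes $\phi^{\dim W'}\det W'$. Since $\det W'\ge1$,
$$\phi^{\dim W'-\dim W}\le\det W\le\phi^d,$$
so $W'$ has codimension at least $d$. Let $\Pi$ be the projection orthogonal to $W'$, and let $Q=\Pi\mathbb Z^D$. By the choice of $W'$, the lattice $Q$ is $(1/\phi)$-sparse. Its dual consists of the integer vectors orthogonal to $W'$. Draw $\gamma_1,\dots,\gamma_t$ independently from $Q^*$ with the distribution of $\gamma$ in (4).

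If $y$ is in the span of $Q$ and at distance at least 1 from $Q$, then (2), (3) and (4) give
$$0\le\mathbb E\,e^{2\pi i\langle\gamma,y\rangle}\le e^{-3\pi\omega^2/4}\,\theta(Q+y,\omega/2)\le\tfrac32e^{-3\pi\omega^2/4}\le1/\nu.\tag{8}$$

Call $v\in\mathbb Z^D$ *exceptional* if $\Pi v\in w+2Q$ for some $w\in Q$ with $\|w\|\le\nu$. Suppose that $a\Pi v/\nu$ is within distance 1 of $Q$ for some integer $a$ with $0<a<\nu$. There is a power of two $u\le\nu/2$ with $ua\equiv\nu/2\pmod\nu$. Multiplication by $u$ shows that $\Pi v/2$ is within distance $\nu/2$ of $Q$, so $v$ is exceptional. For every $v$ that is not exceptional, (8) therefore gives
$$\Pr[\langle\gamma,v\rangle=0]\le\frac1\nu\sum_{a=0}^{\nu-1}\mathbb E\,e^{2\pi i a\langle\gamma,v\rangle/\nu}\le\frac2\nu .$$

Let $x,x'$ be independent, uniformly random cases. The map $\mathbb F_2^D\to Q/2Q$ induced by $\Pi$ is onto, and so has rank at least $d$. By Lemma 1, for each $w\in Q$ the probability that $\Pi(x-x')\in w+2Q$ is at most $e^{-d/k}$. By (5), the number of $w\in Q$ with $\|w\|\le\nu$ is at most
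$$2\exp(\pi\tau^2\phi^2\nu^2)=\exp(n^{1/2+o(1)}).$$
So $x-x'$ is exceptional with probability at most $e^{-d/(2k)}\le\nu^{-t}$.

Given $\gamma_1,\dots,\gamma_t$, let $\kappa$ be the probability that $x$ and $x'$ give the same result on all $t$ tests. It has been shown that $\mathbb E\kappa\le2(2/\nu)^t$. By Markov's inequality, $\kappa\le8(2/\nu)^t$ except with probability at most $1/4$. This bound implies (iii), since no single result has probability more than $\sqrt\kappa$. By (4) and Markov's inequality, each of (i) and (ii) fails with probability at most $1/(2\pi)$. All three conditions therefore hold for some choice of the $\gamma_i$. ∎

### 4.4 Small Archives

For a set $I$ of row indices, let $A_I$ be the corresponding part of the archive.

**Lemma 4** *With high probability, for every list $B$ of $b$ cases and every $I$ with $|I|\le N_0$, the list consisting of $B$ and $A_I$ is thin.*

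**Proof** Suppose that such a list $X$ is not thin, and apply the procedure of Section 4.2. Since $b+d=D-2d$, Lemma 2(b) shows that $\dim U$ eventually exceeds $b+d$. Let $F$ be the lattice whose removal first brings this about, and let $U^-\subset U^+$ be the subspaces before and after its removal. Put
$$r=\operatorname{rank}F,\qquad q=\dim U^+-b>d.$$

By Lemma 2(d) and (e), Lemma 3 applies to $W=U^-X$ and the vectors $y_j=h(f_j)$, where $f_1,\dots,f_r$ is an orthonormal basis of the span of $F$. Let $\gamma_1,\dots,\gamma_t$ be the resulting tests. As they are integer vectors orthogonal to $U^-X$, the formula
$$z_i(\lambda+U^-)=\langle\gamma_i,\lambda X\rangle\qquad(\lambda\in U^+)\tag{9}$$
defines elements $z_i$ of $F^*$. Condition (ii) says that $\sum_i|z_i|^2\le tD\omega^2M/\delta^2$ in the dual norm.

Now fix $I$ and the record up to this removal. These determine $U^-$, $U^+$, $F$ and its norm. Apply (6) to $\mathbb Z^D$ with $\alpha=1$ and $u=\omega$. By Lemma 2(c), it also applies to $F^*$ with $\alpha=1/\delta$ and $u=\omega\sqrt M$. The number of possibilities for the $\gamma_i$ and $z_i$ together is then at most
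$$\exp\big(O(t(D+r)\ln\omega)\big).$$
Here $r\le D+q$ and $D\le3q/\eta$. By (1), this number is at most
$$\exp\big(O(tq(\ln\ell)/\eta^2)\big)\le\exp\big(O(tq\ell/C^2)\big).\tag{10}$$

Fix also the $\gamma_i$, satisfying (iii), and the $z_i$. The vectors in $U^+$ that vanish on the $b$ coordinates belonging to $B$ form a subspace of dimension at least $q$. For these vectors, (9) is a condition on $A_I$ alone. Choose $q$ of them which, on some $q$ archival coordinates, form an identity matrix. Once the other archival rows are given, (9) prescribes the results of all $t$ tests on each of these $q$ independent rows. By (iii), the probability of this event is at most $n^{-tq/10}$.

For sufficiently large $C$, summing over the possibilities in (10) gives a probability of at most
$$\exp(-tq\ell/20)\le\exp(-d^2/(20k)).$$
No sum over $B$ is needed, since the event does not involve $B$.

It remains to sum over records and sets $I$. By Lemma 2(a), there are $\exp(o(d^2))$ records for each $I$. By (1), the number of sets $I$ is at most
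$$(m+1)^{N_0}=\exp\big(O(n(\ln m)/\eta^2)\big)\le\exp\big(O(d^2/C^4)\big).$$
For sufficiently large $C$, the total probability tends to zero as required. ∎

### 4.5 Large Archives

The next lemma uses the following consequence of the convex distance inequality of Talagrand [1995]. Let $f$ be a convex function of independent random vectors, each confined to a set of diameter at most $\sqrt2$. If $f$ is 1-Lipschitz in the Euclidean norm and has median $\mu$, then
$$\Pr[|f-\mu|\ge u]\le4e^{-u^2/8}.\tag{11}$$

**Lemma 5** *Let $Z\subseteq\mathbb R^D$ be a fixed affine subspace of codimension at least $d$, and let $\lambda\in\mathbb Z^m$ be a fixed vector with $\|\lambda\|^2>S$. Then $\lambda A$ is within distance $\sqrt n$ of $Z$ with probability at most $e^{-d/(40k^2)}$.*

**Proof** The function $f=\operatorname{dist}(\lambda A,Z)/\|\lambda\|$ is a convex, 1-Lipschitz function of the $mn$ independent blocks of $A$. The covariance matrix of a random case has least eigenvalue $1/k^2$, so $\mathbb Ef^2\ge d/k^2$. Integration of (11) gives $\mathbb E(f-\mu)^2\le32$, and hence $\mu\ge\sqrt d/k-6$. The event in question implies $f\le\sqrt{n/S}\le\sqrt d/(2k)$, and (11) gives the stated bound. ∎

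**Theorem 3** *For fixed $k\ge2$ and $s\ge3$ there is a constant $C$ such that the following holds with high probability for a random archive $A$ of size $m\ge2$, with $\eta$ given by (1). For every set $B$ of at most $(1-\eta)D$ cases, the fraction of $P$ that is $s$-covered by $A\cup B$ is at most $e^{-\eta n/13}$. In particular,*
$$\sigma(A)=O\left(n\sqrt{\frac{\log\log n}{\log n}}+n^{3/4}(\log m)^{1/4}\right).$$

**Proof** If $\eta>1$ there is nothing to prove. Otherwise, pad $B$ with zero cases to a list of length $b$. By (1) and the bounds on $K$ and $S$, for sufficiently large $C$,
$$K^s(2m+1)^{s^2S}\le e^{d/(80k^2)}.\tag{12}$$

A set $I$ of archival rows is built up in stages, starting from the empty set. At each stage let $Y=\langle X\rangle$, where $X$ consists of $B$ and $A_I$. Look for a vector $\lambda\in\mathbb Z^m$ supported outside $I$, and a signed sum $y$ of at most $s$ members of $Y$, such that
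$$S<\|\lambda\|^2\le s^2S,\qquad\|y+\lambda A\|\le\sqrt n.\tag{13}$$
If they exist, add the support of $\lambda$ to $I$. If not, stop. Each stage adds at most $s^2S$ rows, so $|I|\le N_0$ throughout the first $J$ stages. On the event of Lemma 4, all the lists arising in these stages are thin.

Fix $B$ and a sequence $\lambda_1,\dots,\lambda_J$ with disjoint supports, and reveal the archival rows in that order. At stage $j$, the set $Y$ depends only on $B$ and rows already revealed. If the list is thin, all the possible vectors $y$ lie in at most $K^s$ affine subspaces of codimension at least $d$, since $Y=-Y$ and $0\in Y$. By Lemma 5, the conditional probability that the list is thin and $\lambda_j$ satisfies (13) is at most $K^se^{-d/(40k^2)}$.

There are at most $k^{nD}$ lists $B$. As $\|\lambda\|_1\le\|\lambda\|^2$ for an integer vector, there are at most $(2m+1)^{s^2S}$ choices for each $\lambda_j$. By (12), the probability that some $B$ admits $J$ stages with thin lists throughout is at most
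$$k^{nD}e^{-Jd/(80k^2)}\le k^{-nD}.$$
With high probability, therefore, the construction stops at a thin list for every $B$.

When it stops, every $s$-covered case has the form $y+\lambda A$, where $y\in Y$, $\lambda$ is an integer vector supported outside $I$, and $\|\lambda\|^2\le S$. This is clear for $0$ and for the cases in $A\cup B$. Suppose that a case is a signed sum of at most $s$ cases of this form. It can then be written as $y+\lambda A$, where $y$ is a signed sum of at most $s$ members of $Y$ and $\|\lambda\|^2\le s^2S$. Its length is at most $\sqrt n$ and (13) has no solution, so $\|\lambda\|^2\le S$. Consequently
$$\|y\|\le\sqrt n+\|\lambda\|_1\sqrt n\le R,$$
and so $y\in Y$. This proves the claim by induction.

The $s$-covered cases thus lie in at most $K(2m+1)^S$ affine subspaces of codimension at least $d$. By Lemma 1 and (12), they form a fraction at most $e^{-d/(2k)}\le e^{-\eta n/13}$ of $P$. Taking $s=3$ gives $\sigma(A)\le\eta D+1$ as required. ∎

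**Corollary 1** *For fixed $k$ and a random archive of size $m=m(n)$, where $2\le m\le k^n$, the ratio $\sigma(A)/D$ tends to zero in probability if and only if $\log m=o(n)$.*

**Proof** If $\log m=o(n)$, apply Theorem 3. Otherwise $\log m=\Omega(n)$ along a subsequence, on which Theorem 1 gives $\sigma(A)\ge\sigma_1(A)=\Omega(n)$ with high probability. ∎

## 5 Conclusions

With two attributes, every non-redundant archival case replaces one selected case. With many attributes and fixed $k$, a uniformly random archive replaces a constant fraction of the selected cases only if it is exponentially large. This limit holds for every strategy of guided acquisition, at any depth of recursion, and for any adaptation rule based on signed sums of a bounded number of cases. The results for archives of polynomial size are summarized in Table 1.

Table 1. Acquisitions saved, with high probability, by a random archive of size $n^c$, for fixed $k$ and fixed $c>1$.

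| Method of estimation | Saving |
|---|---|
| Recursive adaptation of one attribute | $\Theta(\log n)$ |
| Recursive adaptation of several attributes | between $\Omega(n/\log n)$ and $O(n\sqrt{\log\log n/\log n})$ |
| Solving for the additive case function | all $n(k-1)+1$ |

The exact order of the saving in the second row has not been determined. The results also leave open the effects of dependence between archival attributes, and of allowing $k$ to grow with $n$.

## References

[Banaszczyk, 1993] Wojciech Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen,* 296:625-635, 1993.

[Ben-Sasson and Wigderson, 2001] Eli Ben-Sasson and Avi Wigderson. Short proofs are narrow: resolution made simple. *Journal of the ACM,* 48:149-169, 2001.

[Cifuentes and Li, 2025] Diego Cifuentes and Zhuorui Li. Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062, 2025.

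[Couceiro *et al.*, 2017] Miguel Couceiro, Nicolas Hug, Henri Prade, and Gilles Richard. Analogy-preserving functions: a way to extend Boolean samples. In *Proceedings of the Twenty-Sixth International Joint Conference on Artificial Intelligence,* pages 1575-1581, Melbourne, 2017.

[Erdős and Rényi, 1963] Paul Erdős and Alfréd Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences,* 8:229-243, 1963.

[Feige *et al.*, 2017] Uriel Feige, Michael Krivelevich, and Daniel Reichman. Contagious sets in random graphs. *Annals of Applied Probability,* 27:2675-2697, 2017.

[Grayson, 1984] Daniel Grayson. Reduction theory using semistability. *Commentarii Mathematici Helvetici,* 59:600-634, 1984.

[McSherry, 1999] David McSherry. Demand-driven discovery of adaptation knowledge. In *Proceedings of the Sixteenth International Joint Conference on Artificial Intelligence,* pages 222-227, Stockholm, 1999.

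[McSherry, 2000] David McSherry. Automating case selection in the construction of a case library. *Knowledge-Based Systems,* 13:133-140, 2000.

[Odlyzko, 1988] Andrew Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A,* 47:124-133, 1988.

[Regev and Stephens-Davidowitz, 2024] Oded Regev and Noah Stephens-Davidowitz. A reverse Minkowski theorem. *Annals of Mathematics,* 199:1-49, 2024.

[Talagrand, 1995] Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS,* 81:73-205, 1995.
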